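# On the multifractality of an ARCH process with long memory in the variance

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the ARCH process with Gaussian noise whose variance has a $q_m$-exponential memory. We take $q_m$ above $5/3$ and sufficiently close to it, tune the memory time to the border of finite kurtosis, and let the feedback strength tend to one. We prove that in this regime the process is genuinely multifractal. Its rescaled sums converge to a Brownian motion run by a singular random clock. The moments of the clock scale with strictly concave exponents, for all negative orders and for positive orders up to a bound which diverges as $q_m\downarrow5/3$. Both branches of the Hausdorff spectrum of the clock are given by the Legendre transform of these exponents. We also find the fourth- and sixth-order exponents of the returns exactly. They rule out a log-normal cascade.

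## 1 Introduction

Price changes, like many other signals from complex systems, are nearly uncorrelated while their magnitudes come in bursts of every duration. The usual measure of this intermittency is the multiscaling exponent $\eta(h)$ in
$$\langle|z_1+\dots+z_\ell|^h\rangle\propto\ell^{\,\eta(h)} .$$
Empirical exponents are concave functions of $h$. Two families of models compete to describe such data. In cascade models [1,2] the variance is built as a product over time scales, and multifractality follows from that construction. In the ARCH family [3,4] the variance is a linear function of past squared returns. This gives a causal mechanism, but no cascade is visible in it.

Whether linear feedback can generate true multifractality has therefore been a natural question. Slow crossovers are known to imitate multiscaling [5]. Borland and Bouchaud [6] found good numerical multiscaling in a power-law feedback model and concluded that it is only apparent. Filimonov and Sornette [7] turned to an exponential feedback instead. Duarte Queirós [8] examined the ARCH process with a $q_m$-exponential kernel and argued that its returns, being uncorrelated, are merely bifractal. His fit to the SP500 index has $q_m=1.6875$, just above $5/3$, and feedback strength $b=0.99635$.

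We prove that the model of Ref. [8] has a multifractal regime, and we establish the multifractal formalism for it. The assumptions are Gaussian noise, a sufficiently small $q_m-5/3>0$, one explicit tuning condition on the memory time, and the limit $b\uparrow1$. We do not claim that the fitted parameters lie in the range covered.

The second-order theory is known. Ref. [9] gives the criterion for finite kurtosis, and Refs. [10,11] find the power-law covariance of the squares when $b=1$ and the kurtosis stays finite. The variance is also a partition function of the disordered pinning model, for which $q_m=5/3$ is the marginal case. There, one has log-normal limits [12] and a critical scaling limit [13], analogous to the critical stochastic heat flow [14]. A non-Gaussian fixed point close to the marginal case is suggested by the renormalisation arguments of Refs. [15,16].

Our construction of the limit uses the block Lindeberg method of Refs. [14,17]. The multifractal analysis rests on two further ingredients. One is a moment bound of high enough order to reach the end of the spectrum. The other is a monotonicity property of the ARCH recursion, from which we recover a hidden product over scales. Deriving exponents from estimates valid up to constants is in the spirit of Ref. [18]. The sixth-order exponent comes from a three-body equation of the type in Ref. [19], and the dimension bound follows the second-moment method of Ref. [20].

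Section 2 defines the model and states the theorem. Section 3 contains the moment bound and the scaling limit. The exponents are treated in Sec. 4 and the spectrum in Sec. 5. We close with some remarks in Sec. 6.

## 2 The critical variance model

### 2.1 Definition and result

Let $\omega_t$ be independent standard Gaussian variables, $a>0$ and $0<b<1$. We consider the stationary causal solution, with $\langle z^2\rangle=a/(1-b)$, of
$$z_t=\sigma_t\omega_t,\qquad \sigma_t^2=a+b\sum_{j\ge1}K_jz_{t-j}^2,\qquad K_j\propto\Big[1+(q_m-1)\frac{j-1}{T}\Big]^{-\frac1{q_m-1}},\tag{1}$$
where $\sum K_j=1$. Put
$$d=\frac{2-q_m}{q_m-1},\qquad \varepsilon=1-2d=\frac{3q_m-5}{q_m-1},\qquad N=\lfloor(1-b)^{-1/d}\rfloor .$$
Thus $K_j$ decays as $j^{-1-d}$.

The *renewal sequence* of $(c_j)_{j\ge1}$ is the sequence with generating function $1/(1-\sum c_jx^j)$. Let $r^b_j$ be that of $(bK_j)$. We omit the superscript when $b=1$. The kurtosis of $z_t$ is finite exactly when $2\sum_{j\ge1}(r_j^b)^2<1$ [9]. We call $T\ge1$ *critical* if
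$$2\sum_{j\ge1}r_j^2=1.\tag{2}$$
The kurtosis is then finite for each $b<1$ and diverges as $b\uparrow1$. Let $P$ be the largest even integer not exceeding $\varepsilon^{-11/20}$.

**Theorem.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, a critical $T$ exists and the following holds for any such $T$.*

*(i) As $b\uparrow1$, the processes*
$$\frac1{N\langle z^2\rangle}\sum_{t=1}^{\lfloor Nx\rfloor}z_t^2\qquad\text{and}\qquad\frac1{\sqrt{N\langle z^2\rangle}}\sum_{t=1}^{\lfloor Nx\rfloor}z_t$$
*converge jointly in law to $\mathcal M[0,x]$ and $B(\mathcal M[0,x])$. Here $\mathcal M$ is a stationary random measure on $\mathbb R$, non-atomic and singular, and $B$ is an independent Brownian motion. Absolute moments of the second process converge for orders $0<h<2P$.*

*(ii) There is a strictly convex function $\zeta$ on $(-\infty,P)$ such that*
$$\langle\mathcal M[0,x]^p\rangle=x^{\,p-\zeta(p)+o(1)}\qquad(x\downarrow0).$$
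*Hence the limiting returns have the strictly concave exponents $\eta(h)=h/2-\zeta(h/2)$ for $0<h<2P$.*

*(iii) We have $\zeta(0)=\zeta(1)=0$ and $\zeta(2)=\varepsilon$. The value $\zeta(3)$ is the smaller root $y\in(\varepsilon,1-d)$ of*
$$2\varepsilon\,\Gamma(y-\varepsilon)\,\Gamma(1-d-y)=\Gamma(1-\varepsilon)\,\Gamma(1-d),\tag{3}$$
*so that $\zeta(3)=3\varepsilon+12(\ln2)\varepsilon^2+O(\varepsilon^3)$. Moreover, $c\varepsilon p^2\le\zeta(p)\le C\varepsilon p^2$ for $2\le p\le P-2$, with absolute constants $c,C>0$.*

*(iv) Define*
$$\alpha(x)=\liminf_{\ell\downarrow0}\frac{\ln\mathcal M[x-\ell,x+\ell]}{\ln\ell},\qquad \Sigma(\alpha)=\inf_{p<P}\{1+\zeta(p)+p(\alpha-1)\}.$$
*The function $\Sigma$ is positive on an interval of positive length. For each $\alpha$, almost surely, the set $\{x\in\mathbb R:\alpha(x)=\alpha\}$ has Hausdorff dimension $\Sigma(\alpha)$ if $\Sigma(\alpha)>0$, and is empty if $\Sigma(\alpha)<0$.*

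Throughout, $\varepsilon\le1/6$ and $1/2\le b\le1$. The letters $c,C$ denote absolute positive constants. The constants in $\lesssim$ and $\asymp$ may depend on $\varepsilon$, $T$ and other fixed parameters, but not on $b$ or on the time scales. We write $\langle X;A\rangle$ for the average of $X1_A$.

### 2.2 Two expansions

From now on time runs backwards, so that the past of $s$ is $\{t>s\}$. Put
$$\xi_t=\omega_t^2=1+\sqrt2\,\nu_t,\qquad X_t=z_t^2/\langle z^2\rangle,\qquad \rho^b_j=\sqrt2\,r_j^b .$$
Summing over all *chains* $s=t_1<\dots<t_k=t$, $k\ge1$, define
$$D(s,t)=\sum\xi_{t_1}\,bK_{t_2-t_1}\,\xi_{t_2}\cdots\xi_{t_k},\qquad Z(s,t)=\sum\nu_{t_1}\,\rho^b_{t_2-t_1}\,\nu_{t_2}\cdots\nu_{t_k}.$$
Iterating Eq. (1) gives $X_s=(1-b)\sum_{t\ge s}D(s,t)$. Expanding in the $\nu_t$ gives
$$D(s,t)=r^b_{t-s}+\sqrt2\!\!\sum_{s\le u\le v\le t}\!\!r^b_{u-s}Z(u,v)r^b_{t-v},\qquad X_s=1+\sqrt2\sum_{s\le u\le v}r^b_{u-s}Z(u,v).\tag{4}$$
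The $Z(s,t)$ are centred and orthogonal. Their variance is $U^b_{t-s}$, where $U^b$ is the renewal sequence of $((\rho^b_j)^2)_{j\ge1}$. By Eq. (2), the last series converges in $L^2$ when $b<1$. For $s\le n<t$,
$$Z(s,t)=\sum_{s\le u\le n<v\le t}Z(s,u)\,\rho^b_{v-u}\,Z(v,t).\tag{5}$$

We also need a *Gaussian version*. Divide time into cells of equal length. For $s\le t$ in the same cell, replace the $Z(s,t)$ by independent centred Gaussian variables with the same variances. Define the remaining $Z(s,t)$ by Eq. (5), with cuts at cell boundaries. All covariances are unchanged.

For polynomials in the $\nu_t$ and these Gaussian variables, write $F\preceq F'$ if each coefficient of $F$ is bounded in modulus by the corresponding coefficient of $F'$. All moments of $\nu_t$ are non-negative, because its cumulants are. Consequently,
$$F\preceq F'\ \Longrightarrow\ \|F\|_k\le\|F'\|_k\quad\text{for even }k .$$

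### 2.3 The kernel

We use a theorem of de Bruijn and Erdős [21]: the renewal sequence of a positive log-convex sequence is log-convex. It applies to $r^b$, and then to $U^b$. Being bounded, both sequences are also non-increasing. Put
$$w(\ell)^2=\ell\Big/\sum_{j\ge\ell}\rho_j^2 .$$
Then $w(\ell)^2/\ell$ is non-decreasing. By Eq. (2) it equals $1/(1-\sum_{1\le j<\ell}\rho_j^2)$, so
$$1\le\sum_{j<\ell}U_j\le w(\ell)^2/\ell.\tag{6}$$

**Lemma 1.** *For small $\varepsilon$ a critical $T$ exists, and for any such $T$,*
$$\rho_j\le C\rho_\ell\max(1,\ell/j)^{2/3},\qquad \rho_\ell\,w(\ell)\le C\sqrt\varepsilon\,\min(1,\sqrt{\varepsilon\ell}).\tag{7}$$
*Also $\rho_n\sim\mathrm{const}\cdot n^{d-1}$, $U_j\lesssim(j+1)^{\varepsilon-1}$ and*
$$0\le r_j-r^b_j\lesssim(1-b)j^{2d-1}.\tag{8}$$
*Suppose that*
$$n\to\infty,\qquad b=b_n\le1,\qquad n(1-b)^{1/d}\to\vartheta\in[0,\infty).\tag{9}$$
*Then $\rho^b_{\lfloor nx\rfloor}/\rho_n$ and $n^2\rho_n^2U^b_{\lfloor nx\rfloor}$ converge locally uniformly on $x>0$, to limits depending only on $\vartheta$. For $\vartheta=0$ these are $x^{d-1}$ and*
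$$\bar U(x)=\frac{\varepsilon\,x^{\varepsilon-1}}{\Gamma(\varepsilon)\Gamma(1-\varepsilon)} .$$

*Proof.* In this paragraph, "of order" refers to absolute constants, and $T\ge1$ is arbitrary. The tail $\bar K_n=\sum_{j>n}K_j$ is of order $(1+n/T)^{-d}$, and $\sum_{j\le n}r_j\bar K_{n-j}=1$. Monotonicity and Chebyshev's sum inequality give
$$\frac{n+1}{\sum_{j\le n}\bar K_j}\le\sum_{j\le n}r_j\le\frac1{\bar K_n}.$$
So $\sum_{j\le n}r_j$ is of order $(1+n/T)^d$. Compare this sum at $n$ and at a large fixed multiple of $n$. Monotonicity then shows that $r_n$ is of order $T^{-d}(T+n)^{d-1}$ for $n\ge T$. The same holds for $1\le n<T$, since $r_{\lceil T\rceil}\le r_n\le K_1$. Hence $\sum_{j\ge1}r_j^2$ is continuous in $T$ and of order $1/(\varepsilon T)$. A critical $T$ therefore exists and is of order $1/\varepsilon$. We obtain $\rho_\ell^2w(\ell)^2\le C\varepsilon\ell/(T+\ell)$, and Eq. (7) follows.

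The bound on $U_j$ comes from Eq. (6) and monotonicity. Generating functions give $r-r^b\le(1-b)\,r*r$, which proves Eq. (8).

Under Eq. (9), for $\lambda>0$,
$$n^{-d}\sum_jr^b_je^{-\lambda j/n}\to(\vartheta^d+\mathrm{const}\cdot\lambda^d)^{-1}.$$
For non-increasing convex sequences, the continuity theorem for Laplace transforms yields locally uniform convergence after rescaling. This proves the claims on $\rho_n$ and $\rho^b$. Call the latter limit $\bar\rho$. By Eq. (2),
$$n\rho_n^2\sum_jU^b_je^{-\lambda j/n}=\frac{n\rho_n^2}{\sum_{j\ge1}[\rho_j^2-(\rho^b_j)^2e^{-\lambda j/n}]}\to\Big(\int_0^\infty[x^{2d-2}-\bar\rho(x)^2e^{-\lambda x}]\,dx\Big)^{-1}.$$
Here Eq. (8) supplies the integrable majorant $x^{2d-2}\min(1,x^d)$. The same argument now applies to $U^b$. For $\vartheta=0$ the right side is $\varepsilon\lambda^{-\varepsilon}/\Gamma(1-\varepsilon)$, the transform of $\bar U$. ∎

## 3 Moments and the scaling limit

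### 3.1 A bound at all scales

For $I=\{n+1,\dots,n+\ell\}$ put
$$f_I(s)=\Big(\frac\ell{s-n}\Big)^{1/3},\qquad g_I(t)=\Big(\frac\ell{n+\ell+1-t}\Big)^{1/3},\qquad\Theta_I=\sum_{s\le t\text{ in }I}f_I(s)Z(s,t)g_I(t).$$
These weights factorise the gaps. Let $J$ lie to the left of $J'$, and let $\ell$ be the larger of their lengths. Suppose they are adjacent with lengths within a factor 2, or at distance at least $\ell/2$. Then
$$\rho^b_{v-u}\le C\rho_\ell\,g_J(u)f_{J'}(v)\qquad(u\in J,\ v\in J').\tag{10}$$
This follows from Eq. (7), using $x+y-1\ge\sqrt{xy}$ for $x,y\ge1$ in the adjacent case.

**Proposition 2.** *There is an absolute constant $A$ such that, for small $\varepsilon$, every interval $I$ of length $\ell$ and every even $k\le P$,*
$$\|\Theta_I\|_k\le A\,(\sqrt k+k\ell^{-1/6})\,w(\ell).$$
*The same holds in the Gaussian version when $I$ is a union of cells.*

*Proof.* Write $w=w(\ell)$. Chebyshev's sum inequality and Eq. (6) give
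$$\langle\Theta_I^2\rangle\le C\ell^{4/3}\sum_{j<\ell}U_j(\ell-j)^{-1/3}\le Cw^2.\tag{11}$$

We need a form of Bernstein's inequality. Let $S=\sum Y_i$ have independent centred terms with $\|Y_i\|_j\le j\,y_i$ for $2\le j\le k$. The multinomial expansion gives, for $0<t\le1/(2e|y|_\infty)$,
$$\langle S^k\rangle\le k!\,t^{-k}\exp\big(t^2\langle S^2\rangle/2+2e^3t^3|y|_2^2|y|_\infty\big).$$
Take the largest such $t$ for which both terms in the exponent are at most $k$. Then
$$\|S\|_k\le C\Big[\sqrt k\,\|S\|_2+(\sqrt k\,|y|_2)^{2/3}(k|y|_\infty)^{1/3}+k|y|_\infty\Big].\tag{12}$$

For an interval $J\subset I$, we have $f_I\le(\min_Jf_I)f_J$ and $g_I\le(\min_Jg_I)g_J$ on $J$. Put $c_J=\min_Jf_I\cdot\min_Jg_I$ and $v_J=c_Jw(|J|)$. Since $v_J^2\le w^2\ell^{-1}\sum_Jf_I^2g_I^2$,
$$v_J\le C(|J|/\ell)^{1/6}w,\qquad\sum v_J^2\le Cw^2\ \text{ for disjoint intervals }J.\tag{13}$$

Call a single site, or a single cell in the Gaussian version, an *atom*. We use induction on the number of atoms, for all $k$ together. Halve $I$ as evenly as the atoms permit, then halve the halves, and so on. Stop at atoms or after $k_0=\lceil C\ln P\rceil$ generations. The smallest interval of this tree containing a given chain is an atom, another leaf, or an internal interval. We bound the three contributions.

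*Atoms.* Their sum is either Gaussian or a linear form in the $\nu_t$ with coefficients at most $C\ell^{1/3}\le C\ell^{-1/6}w$. By Eqs. (11) and (12), its norm is at most $C(\sqrt k+k\ell^{-1/6})w$. This also starts the induction.

*Other leaves.* They have length at most $(2/3)^{k_0}\ell$, and their contributions are independent. By induction, Eq. (12) applies with $y_J=CAv_J$. Bounding the variance by Eq. (11), we get the norm bound
$$C\sqrt k\,w+CAP(2/3)^{k_0/18}w\le(C\sqrt k+A/4)\,w,$$
by the choice of $k_0$.

*Internal intervals.* If $J$ has halves $J_1,J_2$, its contribution $\Xi_J$ satisfies $\Xi_J\preceq Cc_J\rho_{|J|}\Theta_{J_1}\Theta_{J_2}$ by Eqs. (5) and (10). Independence, induction and Eq. (7) give, for $2\le j\le P$,
$$\|\Xi_J\|_j\le CA^2j\,v_J\,\rho_{|J|}w(|J|)\,(1+P|J|^{-1/3})\le CA^2P\varepsilon^{5/6}\,j\,v_J .$$
Within one generation the $\Xi_J$ are independent and centred. By Eqs. (12) and (13), all generations together contribute at most
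$$Ck_0A^2P\varepsilon^{5/6}k\,w\le Ck_0A^2\varepsilon^{1/120}\sqrt k\,w .$$

Choosing $A$ large and then $\varepsilon$ small closes the induction. ∎

### 3.2 Convergence in law

**Proposition 3.** *Assume Eq. (9), and let $I_n/n$ tend to a bounded non-degenerate interval. Suppose that $|\chi_n(s,t)|\lesssim f_{I_n}(s)g_{I_n}(t)$ and that $\chi_n(\lfloor nx\rfloor,\lfloor ny\rfloor)\to\chi(x,y)$ almost everywhere. Then*
$$S_n=\rho_n\sum_{s\le t\text{ in }I_n}\chi_n(s,t)Z(s,t)$$
*is bounded in $L^P$ and converges in law. The limit depends only on $\vartheta$ and $\chi$. Finitely many such sums converge jointly.*

*Proof.* The bound follows from Proposition 2. By Lemma 1, $n\rho_n(U^b_{t-s})^{1/2}\lesssim((t-s+1)/n)^{-d}$. Since $2d<1$, for an interval $J$ of length of order $n$ the functions
$$f_J(s)\;n\rho_n(U^b_{t-s})^{1/2}\;g_J(t),\qquad s=\lfloor nx\rfloor\le t=\lfloor ny\rfloor,\tag{14}$$
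are bounded in $L^{2+\delta}(dx\,dy)$ for some $\delta>0$. Truncating $\chi_n$ at a high level therefore causes a uniformly small error in $L^2$. We may thus assume that $\chi_n$ is bounded. Joint convergence will follow by linearity.

Take cells of length $\ell=\lfloor n/Q\rfloor$, and make them Gaussian one at a time from left to right. When the cell $J_0$ is replaced, $S_n$ is affine in the variables of that cell. The linear part $\Delta$ consists of the chains visiting $J_0$. Its first two moments, conditionally on the other cells, are unchanged by the replacement.

Cover each side of $J_0$ by consecutive intervals of lengths $\ell,2\ell,4\ell,\dots$. Each of these is wholly Gaussian or wholly original. By Eq. (10),
$$\Delta\preceq\mathrm{const}\cdot\rho_n\Theta_{J_0}\prod_J(1+C\rho_{|J|}\Theta_J),$$
with $2\log_2Q+O(1)$ independent factors. Proposition 2 and Eq. (7) give $\|\Delta\|_4\lesssim Q^{-1/2+C\sqrt\varepsilon}$, before and after the replacement. By Taylor's formula, the average of a test function with three bounded derivatives changes in total by
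$$\lesssim Q\cdot Q^{-3/2+C\sqrt\varepsilon}\le Q^{-1/4}.\tag{15}$$

For fixed $Q$, realise the Gaussian variables through one white noise on the plane. Then $S_n$ is a finite sum of multiple Wiener integrals, one for each set of visited cells, with kernels
$$\chi_n(s_1,t_k)\prod_{i<k}\frac{\rho^b_{s_{i+1}-t_i}}{\rho_n}\prod_{i\le k}n\rho_n(U^b_{t_i-s_i})^{1/2}.$$
These converge almost everywhere by Lemma 1. By Eq. (10) they are bounded by multiples of products of the functions (14), so they converge in $L^2$. Thus the Gaussian version converges in law for each $Q$. Together with Eq. (15) and tightness, this proves the claim. ∎

### 3.3 The random clock

For $1\le\ell\le s$ and $0\le t<L$, define entrance and exit weights
$$\phi^-_\ell(s)=\frac{\ell^d}{s^{1+d}},\quad\phi^+_\ell(s)=\phi^-_\ell(s)\Big(\frac s{s-\ell+1}\Big)^{3/4},\qquad\psi^-_L(t)=L^{-d},\quad\psi^+_L(t)=L^{-d}\Big(\frac L{L-t}\Big)^{3/4}.$$
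Let $I=[\ell,L)$, with $L/\ell\ge2$ bounded. Since $3/4-d\le1/3$, for $u,v\in I$,
$$\sum_{s=\ell}^u\phi^+_\ell(s)r_{u-s}\lesssim\rho_\ell f_I(u),\qquad\sum_{t=v}^{L-1}r_{t-v}\psi^+_L(t)\lesssim g_I(v).\tag{16}$$

**Lemma 4.** *Let $b\uparrow1$ and $n=\lfloor\vartheta N\rfloor$, with $\vartheta>0$ fixed. If $|e(s)|\le\phi^+_n(s)$, then $\|\sum_{s\ge n}e(s)X_s\|_P\lesssim1$. In Eq. (4), the contribution of chains reaching beyond $2^jn$ tends to zero in $L^P$ as $j\to\infty$, uniformly in $b$.*

*Proof.* Monotonicity gives $r^b_k\le1/(k(1-b))$. With $r^b\le r$, this yields $r^b_k\lesssim\rho_n(n/(k+1))^{2/3}$ for all $k$.

Let $J_j=[2^jn,2^{j+1}n)$. A gap from $u\in J_i$ to $v\in J_j$, $i<j$, then has weight $\lesssim2^{-2j/3}\rho_ng_{J_i}(u)f_{J_j}(v)$. A first point $v\in J_j$ has weight
$$\sqrt2\sum_s|e(s)|r^b_{v-s}\lesssim2^{-2j/3}\rho_nf_{J_j}(v).$$
For $j=0$ this is Eq. (16), and for $j\ge1$ one splits the sum at $s=3v/4$. The whole series is therefore dominated, in the order $\preceq$, by a multiple of
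$$\prod_j(1+\mathrm{const}\cdot2^{-2j/3}\rho_n\Theta_{J_j}).$$
The norms $\|2^{-2j/3}\rho_n\Theta_{J_j}\|_P\lesssim2^{-j(d-1/3)}$ are summable, which proves both claims. ∎

*Proof of part (i), except singularity.* Apply Lemma 4 and Proposition 3 to step functions $e$. The finite-dimensional laws of the first process converge. For $x\le1$, the weight $1/N$ on $[N,N+xN)$ is $\lesssim x^{3/4}\phi_N^+$ when $N$ is large. Hence $\|\mathcal M[0,x]\|_P\lesssim x^{3/4}$, and the limit is continuous by Kolmogorov's criterion. Monotonicity gives convergence as processes.

The signs of the $z_t$ are independent fair signs, independent of all the squares. The largest rescaled square on a bounded interval tends to zero, because the limit is continuous. The invariance principle for triangular arrays, applied conditionally on the squares, gives $B(\mathcal M[0,x])$. Khintchine's inequality bounds the second process in $L^{2P}$, so its lower moments converge. ∎

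## 4 Multiscaling properties

### 4.1 A hidden product over scales

We now use the positive expansion. Since $1+d\le3/2$,
$$\psi^-_L(t)\phi^-_L(s)\lesssim bK_{s-t}\lesssim\psi^+_L(t)\phi^+_L(s)\qquad(0\le t<L\le s).\tag{17}$$
Indeed, $s/(s-t)$ is at most both $L/(L-t)$ and $s/(s-L+1)$. Define inner, intermediate and exterior factors
$$H^\pm_\ell=\frac1\ell\sum_{0\le s\le t<\ell}D(s,t)\psi^\pm_\ell(t),\qquad G^\pm[\ell,L)=\Big(\frac\ell L\Big)^d+\sum_{\ell\le s\le t<L}\phi^\pm_\ell(s)D(s,t)\psi^\pm_L(t),$$
$$E^\pm_L=(1-b)L^d+\sum_{s\ge L}\phi^\pm_L(s)X_s .$$
They depend only on the noise in $[0,\ell)$, $[\ell,L)$ and $[L,\infty)$, respectively. There is a constant $\kappa=\kappa(\varepsilon,T)$ such that, whenever $I=[\ell,L)$ is cut into intervals $I_1,\dots,I_k$,
$$\kappa^{-k}\prod_iG^-(I_i)\le G^-(I)\le G^+(I)\le\kappa^k\prod_iG^+(I_i),\tag{18}$$
$$\kappa^{-1}H^-_\ell\,G^-(I)\,E^-_L\le\frac1\ell\sum_{0\le s<\ell}X_s\le\kappa\,H^+_\ell\,G^+(I)\,E^+_L.\tag{19}$$
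To see this, sort the chains by the pieces they visit and apply Eq. (17) to each gap between pieces. A skipped piece $[\ell,L)$ is accounted for by the term $(\ell/L)^d$. This is because $\phi^+_\ell\le(\ell/L)^d\phi^+_L$ and $\psi^+_L\le(\ell/L)^d\psi^+_\ell$, with equality for the minus weights.

These inequalities are useful only if $G^+$ and $G^-$ are comparable. The next lemma bounds their ratio by the noise at the two ends of $I$, however many scales lie between.

**Lemma 5.** *Let $L\ge2\ell$ be even. Then $G^+[\ell,L)\le R'R''\,G^-[\ell,L)$, where*
$$R'=2+\frac{\sum\phi^+_\ell(s)D(s,t)}{\sum\phi^-_\ell(s)D(s,t)},\qquad R''=2+\frac{\sum D(s,t)\psi^+_L(t)}{\sum D(s,t)\psi^-_L(t)} .$$
*The sums in $R'$ run over $s\le t$ in $[\ell,2\ell)$, and those in $R''$ over $s\le t$ in $J=[L/2,L)$.*

*Proof.* Put $y_t=\sum_{s=\ell}^t\phi^+_\ell(s)D(s,t)$. For $t\in J$,
$$y_t=\xi_t\Big(\pi_t+\sum_{u\in J,\,u<t}bK_{t-u}y_u\Big),$$
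where $\pi_t=\phi_\ell^+(t)+\sum_{\ell\le u<L/2}bK_{t-u}y_u$ is non-increasing. The sequence $y'_t=\sum_{s\in J,s\le t}D(s,t)$ solves the same equation with $\pi\equiv1$.

We claim that $y_t/y'_t$ is non-increasing on $J$. Fix $\lambda>0$, and let $t_0$ be the first point of $J$, if any, at which $\delta_t=y_t-\lambda y'_t\le0$. The quantity
$$\pi_t-\lambda+\sum_{u\in J,\,u<t_0}bK_{t-u}\delta_u$$
is non-positive at $t_0$ and non-increasing afterwards. By induction, $\delta_t\le0$ for all $t\ge t_0$. This proves the claim.

As $\psi^+_L$ is increasing, Chebyshev's inequality with weights $y'_t$ gives $\sum_Jy_t\psi^+_L(t)\le R''\sum_Jy_t\psi^-_L(t)$. Outside $J$ we have $\psi^+_L\le2\psi^-_L$. Replacing $\psi^+$ by $\psi^-$ thus costs at most a factor $R''$. The mirror argument on $[\ell,2\ell)$, where $\phi^+/\phi^-$ is non-increasing, replaces $\phi^+$ by $\phi^-$ at a cost of at most $R'$. ∎

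By Eqs. (4) and (16), Proposition 3 applies to the random parts of $H^\pm$, of $G^\pm$ with a fixed ratio $L/\ell\ge2$, and of the suitably normalised sums in Lemma 5. Their means converge by Lemma 1.

In the limit, $H^-_\ell$ has bounded negative moments of every order, uniformly for $\ell\lesssim N$. Indeed, its mean is bounded below by Eq. (8), and its second moment is bounded. So it exceeds some $\delta>0$ with probability at least $\delta$. Cutting $[0,\ell)$ into $k$ independent parts then gives
$$\Pr(H^-<\delta k^{-1-d})\le(1-\delta)^k.\tag{20}$$
The denominators in Lemma 5 are, after normalisation, comparable to copies of $H^-$. Hence $R'$ and $R''$ have finite limits. Also $G^-\ge(\ell/L)^d$ and $E_L^-\ge(1-b)L^d$.

We shall use two limiting families. Inequalities and independence pass to the limit in both.

**(A)** Take $b=1$, and let $G^\pm_{i,j}$ be the joint limits of $G^\pm[2^in,2^jn)$. Replacing $n$ by $2n$ shows that their law is invariant under shifts of $(i,j)$. Write $G^\pm_m=G^\pm_{0,m}$.

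**(B)** Let $b\uparrow1$ and measure time in units of $N$. Consider all the factors whose origins and end points are dyadic rationals. Along a subsequence, this countable family converges jointly with the rescaled sums that define $\mathcal M$.

In (B), the law of the pair $G^\pm[\ell,2^m\ell)$ tends to that of $G^\pm_m$ as $\ell\downarrow0$, and so do its moments of order $p<P$. This follows by a diagonal argument, since Proposition 3 covers every sequence with $\vartheta=0$.

### 4.2 Existence of the exponents

**Proposition 6.** *There is a convex function $\zeta$ on $(-\infty,P)$ with the following property. For each compact interval $\Pi\subset(-\infty,P)$ there is $R$ such that, with $\mathcal G_m=\{G^+_m\le RG^-_m\}$,*
$$\langle(G^\pm_m)^p\rangle\asymp\langle(G^\pm_m)^p;\mathcal G_m\rangle\asymp2^{m\zeta(p)},$$
*uniformly in $p\in\Pi$ and $m\ge3$.*

*Proof.* Let $\hat G=G^+$ if $p\ge0$ and $\hat G=G^-$ otherwise, and let $\check G$ be the other one. Put $u_m=\langle\hat G_m^p\rangle$ and $l_m=\langle\check G_m^p\rangle\le u_m$. By Eq. (18),
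$$u_{m+m'}\lesssim u_mu_{m'},\qquad l_{m+m'}\gtrsim l_ml_{m'}.\tag{21}$$
Outside $\mathcal G_m$, Lemma 5 gives $R'R''>R$. This event involves only the first and last dyadic scales. Splitting off those scales by Eq. (18), we obtain
$$\langle\hat G_m^p;\mathcal G_m^c\rangle\le\delta_R\,u_{m-2},\tag{22}$$
where $\delta_R\to0$ as $R\to\infty$, uniformly in $m$ and $p\in\Pi$. Hence $u_m\le R^{|p|}l_m+\delta_Ru_{m-2}$. Since $l_{m-2}\lesssim l_m$, a large $R$ gives
$$\frac{u_m}{l_m}\le R^{|p|}+\frac12\,\frac{u_{m-2}}{l_{m-2}}.$$
Thus $u_m\asymp l_m$. By Eq. (21) and Fekete's lemma, both are $\asymp2^{m\zeta(p)}$ for some $\zeta(p)$. Convexity follows from Hölder's inequality. Finally, enlarge $R$ until the right side of Eq. (22) is at most $l_m/2$. ∎

Now apply Eqs. (18) and (19) in family (B), with $\ell=2^{-n}$ and $L=1$. Cut $[\ell,1)$ into stretches of $m$ dyadic scales and at most one shorter stretch. The factors are independent, and their $p$-th moments are bounded above and below. Those of the full stretches converge to $\langle(G_m^\pm)^p\rangle$ at small scales. Therefore
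$$\limsup_{n\to\infty}\Big|\frac1n\log_2\big\langle(2^n\mathcal M[0,2^{-n}])^p\big\rangle-\zeta(p)\Big|\lesssim\frac1m .$$
Letting $m\to\infty$, and using monotonicity in $x$, proves the scaling law in part (ii).

### 4.3 Values of the exponents

Take $b=1$, and let $\tau$ be the renewal process with step law $K$ started at $0$. For $I=[\ell,L)$ with $L\ge2\ell$, the average of $\prod_{t\in\tau\cap I}\xi_t$ over $\tau$ is
$$W(I)=1+\sum_{s\le t\text{ in }I}\rho_sZ(s,t).$$
Apply Eq. (17) to the steps entering and leaving $I$, and note that $\tau$ misses $I$ with probability $\asymp(\ell/L)^d$. This gives $G^-(I)\lesssim W(I)\lesssim G^+(I)$. The limit $W_m$ of $W[n,2^mn)$ therefore satisfies $\langle W_m^p\rangle\asymp2^{m\zeta(p)}$.

*Orders zero, one and two.* Clearly $\zeta(0)=0$, and $\langle W_m\rangle=1$ gives $\zeta(1)=0$. Moreover,
$$\langle W_m^2\rangle=1+\iint_{1<s<t<2^m}s^{-1-\varepsilon}\bar U(t-s)\,ds\,dt\asymp2^{m\varepsilon},$$
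so $\zeta(2)=\varepsilon$.

*Quadratic bounds.* As $\zeta$ is non-decreasing on $[1,P)$, it suffices to treat even $p$. With $J_j=[2^jn,2^{j+1}n)$, Eq. (10) gives $W\preceq\prod_{j<m}(1+C\rho_{2^jn}\Theta_{J_j})$. By Proposition 2, for large $n$ each factor has $p$-th moment at most
$$1+\sum_{k=2}^p\frac{p^k}{k!}(C\sqrt{k\varepsilon})^k\le e^{C\varepsilon p^2}.$$
Hence $\zeta(p)\le C\varepsilon p^2$.

For the lower bound, cut each $J_j$ into $\lceil1/\varepsilon\rceil$ nearly equal parts $J$, and put $Y_J=\sum_{s\le t\text{ in }J}\rho_sZ(s,t)$. Since $\rho$ is non-increasing, $\prod_J(1+Y_J)\preceq W$. The formula for $\bar U$ gives $\lim\langle Y_J^2\rangle\ge c\varepsilon^2$. All moments of $Y_J$ are non-negative, so $\langle(1+Y_J)^p\rangle\ge1+c\varepsilon^2p^2$ for large $n$. As $\varepsilon p\le1$, this gives $\zeta(p)\ge c\varepsilon p^2$.

*Order three.* The Gaussian approximations in the proof of Proposition 3 are bounded in $L^P$. We may therefore compute their third moments and let $Q\to\infty$ through powers of two.

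By Wick's rule, each cell is visited by none or by exactly two of the three chains. These two enter and leave it at the same points. Call a maximal succession of visited cells shared by the same pair a *run*. Summing over the interior of a run from $s$ to $t$ gives $\bar U(t-s)$, because the Gaussian version preserves covariances.

Let $t_j$ be the end of the $j$-th run, with $t_0=0$, and put $x_j=t_j-t_{j-1}$. There are three choices of pair for the first run and two for each later one. One member of the $(j+1)$-th pair arrives from $t_j$, and the other from $t_{j-1}$. The condition that successive runs use different cells disappears monotonically as $Q\to\infty$. Hence
$$\langle W_m^3\rangle=1+3\sum_{k\ge1}\int_{x_1+\dots+x_k<2^m}\mathsf g(x_1)\prod_{j=2}^k\mathsf k(x_{j-1},x_j)\,dx,\tag{23}$$
where
$$\mathsf g(x)=1_{x>1}\int_1^xs^{2d-2}\bar U(x-s)\,ds\lesssim x^{\varepsilon-1},\qquad\mathsf k(x,x')=2\int_0^{x'}s^{d-1}(x+s)^{d-1}\bar U(x'-s)\,ds .$$
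For $\varepsilon<y<1-d$, two Beta integrals give
$$\int_0^\infty\mathsf k(x,x')\Big(\frac{x'}x\Big)^{-y}dx'=\lambda(y):=\frac{2\varepsilon\,\Gamma(y-\varepsilon)\Gamma(1-d-y)}{\Gamma(1-\varepsilon)\Gamma(1-d)}.$$
The function $\lambda$ is strictly convex, diverges at both ends, and falls below one for small $\varepsilon$. Let $y_*$ be the smaller root of $\lambda=1$, so that $\lambda'(y_*)<0$.

Bound the indicator of the domain in Eq. (23) by $(2^m/x_k)^y$, with $y$ slightly above $y_*$. The resulting geometric series converges, so $\zeta(3)\le y_*$.

Conversely, $\mathsf k(x,x')(x'/x)^{-y_*}$ is a Markov kernel under which $\ln x_j$ is a random walk with drift $\theta=-\lambda'(y_*)>0$. Keep only $x_1\in[2,3]$ and $k=\lfloor(1-\delta)m\ln2/\theta\rfloor$. By the strong law of large numbers, $x_k\ge2^{(1-2\delta)m}$ and $\sum x_j<2^m$ with probability tending to one. So $\zeta(3)\ge(1-2\delta)y_*$ for every small $\delta>0$.

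This proves Eq. (3). Expanding it, with $\Gamma'(1)-\Gamma'(1/2)/\Gamma(1/2)=2\ln2$, completes part (iii).

### 4.4 Strict convexity

Suppose that $\zeta$ is affine with slope $\gamma$ on an interval $[p-h,p+h]$, which we may take not to contain $0$. Apply Proposition 6 with $\Pi$ containing this interval and $[0,2]$. Put
$$Y_m=\log_2\hat G_m-\gamma m,\qquad V_m=2^{-m\zeta(p)}\hat G_m^p .$$
Then $\langle V_m2^{\pm hY_m}\rangle\lesssim1$, so
$$\langle V_m;|Y_m|>y\rangle\lesssim2^{-hy}\quad\text{uniformly in }m.\tag{24}$$
In particular, there is $y_0$ such that $\mathcal T_m=\mathcal G_m\cap\{|Y_m|\le y_0\}$ satisfies $\langle V_m;\mathcal T_m\rangle\gtrsim1$ for $m\ge3$.

If $Y_m$ were bounded on $\mathcal G_m$ uniformly in $m$, Proposition 6 would make $\zeta$ linear on $[0,2]$. This contradicts $\zeta(1)=0<\zeta(2)$. Hence, for every $y$, there is $M\ge3$ such that the event $\mathcal A=\mathcal G_M\cap\{|Y_M|>y\}$ has $v=\langle V_M;\mathcal A\rangle>0$.

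Divide $m=(k+2)M$ scales into stretches of $M$ scales, with $k\ge1/v$. Let $\mathcal N$ count the $k$ interior stretches on which $\mathcal A$ occurs. Equation (18), with at most five pieces, gives
$$\langle V_m\mathcal N^2\rangle\lesssim kv+(kv)^2\le2(kv)^2 .$$
Suppose that $\mathcal A$ occurs on a given stretch, and that $\mathcal T$ occurs on the whole part before it and on the whole part after it. By Eq. (18), $\hat G_m$ is then comparable to the product of the three factors. So $|Y_m|>y-y_1$ for a constant $y_1$, and
$$\langle V_m\mathcal N;|Y_m|>y-y_1\rangle\gtrsim kv .$$
None of these constants depends on $y$, $M$ or $k$. The Cauchy–Schwarz inequality yields $\langle V_m;|Y_m|>y-y_1\rangle\gtrsim1$, which contradicts Eq. (24) for large $y$. Part (ii) is proved.

Strict convexity gives $\zeta(1/2)<0$, so $\langle(\mathcal M[0,x]/x)^{1/2}\rangle\to0$. By Lebesgue differentiation, stationarity and Fatou's lemma, the absolutely continuous part of $\mathcal M$ vanishes. This completes part (i).

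## 5 The spectrum of singularities

Put $\gamma=1-\alpha$ and
$$\mathcal I(\gamma)=\sup_{p<P}\{p\gamma-\zeta(p)\}=1-\Sigma(\alpha).$$
If $\gamma$ is a subgradient of $\zeta$ at a point near $0$, then $\mathcal I(\gamma)$ is near $0$. By strict convexity, $\Sigma$ is therefore positive on an interval of positive length.

For a dyadic interval $J=[x,x+\ell)$, write $\tilde J=[x-\ell,x+2\ell)$.

### 5.1 Upper bound

Fix $p<P$ and $\delta>0$. If $\alpha(x)=\alpha$, then for infinitely many $n$ the point $x$ lies in a dyadic interval $J$ of length $2^{-n}$ with
$$2^{-n(\alpha+\delta)}\le\mathcal M(\tilde J)\le2^{-n(\alpha-\delta)} .$$
By part (ii) and Markov's inequality, the mean number of such intervals in a unit interval is at most $2^{n[1+\zeta(p)+p(\alpha-1)+|p|\delta+o(1)]}$. Summing over $n$ bounds the Hausdorff dimension by this exponent. If the exponent is negative, the Borel–Cantelli lemma shows that the set is empty. Now optimise over $p$ and $\delta$.

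### 5.2 The cost of a prescribed growth rate

**Lemma 7.** *Let $\mathcal I(\gamma)<1$ and $\delta>0$. There are arbitrarily large $M$ such that*
$$\Pr\big(2^{(\gamma-\delta)M}<G^-_M,\ G^+_M<2^{(\gamma+\delta)M}\big)>2^{-(\mathcal I(\gamma)+\delta)M}.\tag{25}$$

*Proof.* Let $\gamma_0$ be a subgradient of $\zeta$ at $0$, so that $\mathcal I(\gamma_0)=0$. Replacing $\gamma$ by $(1-\theta)\gamma+\theta\gamma_0$, with $\theta>0$ small, does not increase $\mathcal I$. It therefore suffices to treat the new value. For it, strict convexity gives
$$\zeta(p)-p\gamma\ge-1+\theta(\zeta(p)-p\gamma_0)\to\infty\qquad(p\to-\infty).$$
On the positive side, part (iii) at $p=\varepsilon^{-1/2}$ and $\mathcal I(\gamma)<1$ give $\gamma\le C\sqrt\varepsilon$. Since $P\sqrt\varepsilon$ is large, the lower bound in part (iii) gives $\zeta(p)-p\gamma>0$ at $p=P-2$. This is where moments of order well beyond $\varepsilon^{-1/2}$ are needed.

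Thus $\zeta(p)-p\gamma$ vanishes at $0$ and is positive at both ends of a compact interval $\Pi\ni0$. By Proposition 6, uniformly on $\Pi$,
$$\Lambda_m(p):=\log_2\langle(2^{-\gamma m}G^-_m)^p;\mathcal G_m\rangle=m(\zeta(p)-p\gamma)+O(1).$$
For large $m$, the smooth function $\Lambda_m$ has an interior minimum $p_m$, and $\Lambda_m(p_m)\ge-m\mathcal I(\gamma)-O(1)$. Under the corresponding tilted law on $\mathcal G_m$, the variable $Y=\log_2G^-_m-\gamma m$ has mean zero.

Take $k$ consecutive stretches of $m$ scales. Consider the event that $\mathcal G_m$ occurs on all of them and $|Y_1+\dots+Y_k|\le k$. By the law of large numbers under the tilt, for large $k$ it has probability at least $2^{-km\mathcal I(\gamma)-O(k)}$. On this event, Eq. (18) gives $G^\pm_{km}=2^{\gamma km+O(k)}$. The implied constants do not depend on $m$. Take $m$ large, then $k$ large, and set $M=km$. ∎

### 5.3 Lower bound

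Assume $\mathcal I=\mathcal I(\gamma)<1$, and work in family (B). The event in Eq. (25) is open. So the same inequality holds for $G^\pm[\ell,2^M\ell)$ at all sufficiently small $\ell$.

Choose $\delta_k\to0$, corresponding $M_k\to\infty$, and scales $\ell_k=2^{-n_k}$ with $n_k=n_{k-1}+M_k+2$. Take $n_0$ large and repeat each pair $(\delta,M)$ sufficiently many times. We can then ensure that Eq. (25) holds for $[2\ell_k,\ell_{k-1}/2)$ and that $n_{k+1}/n_k\to1$.

Fix a dyadic interval $J_0$ of length $\ell_0$. For $x\in J_0$, let $J_k(x)=[x_k,x_k+\ell_k)$ be the dyadic interval of length $\ell_k$ containing it. The intervals
$$I_k(x)=[x_k+2\ell_k,\ x_{k-1}+2\ell_{k-1}),\qquad k\ge1,$$
are consecutive and disjoint. Cut $I_k(x)$ at $x_k+\ell_{k-1}/2$ and take $x_k$ as origin. Let $A_k(x)$ be the event that the first part satisfies the bounds in Eq. (25) and that the second part has $G^+\le\kappa'$.

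The second part has a ratio of end points in $(2,4]$, so its $G^+$ has bounded mean. For a suitable constant $\kappa'$,
$$\Pr A_k(x)\ge\tfrac12\,2^{-(\mathcal I+\delta_k)M_k}.$$
For fixed $x$ these events are independent, and $A_k(x)$ depends on $x$ only through $J_k(x)$.

Moving the origin changes $G^\pm$ by a bounded factor, provided its distance to the interval changes by a factor of at most 2. We may therefore use Eqs. (18) and (19) with the origin at the left end of $\tilde J_k(x)$. Let $H^\pm_k(x)$ be the inner factors of that interval. If all the $A_i(x)$ occur, then
$$H^-_k(x)\,\ell_k^{\,\alpha+o(1)}\le\mathcal M(\tilde J_k(x))\le H^+_k(x)\,\ell_k^{\,\alpha+o(1)}.\tag{26}$$
By Eq. (20) and the Borel–Cantelli lemma, almost surely $H^-_k(x)\ge\ell_k^{o(1)}$ uniformly in $x$. It remains to find many points at which all the events occur and $H^+_k$ is not too large.

Let $\mu_n$ be the measure on $J_0$ with density
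$$\varphi_n(x)=\prod_{k\le n}\frac{1_{A_k(x)}}{\Pr A_k(x)} .$$
This density has mean one. For $x<y$, let $k$ be the first index with $2\ell_k\le y-x$. The intervals $I_i(x)$ with $i>k$ lie to the left of $y$, while all the $I_i(y)$ lie to its right. Discarding the first $k$ indicators of $x$ gives
$$\langle\varphi_n(x)\varphi_n(y)\rangle\le\prod_{i\le k}\frac1{\Pr A_i(x)}\lesssim|x-y|^{-\mathcal I-\delta}\tag{27}$$
for every $\delta>0$. Thus the mass of $\mu_n$ has bounded second moment. Its energy $\iint|x-y|^{-s}d\mu_n\,d\mu_n$ has bounded mean for every $s<1-\mathcal I$.

Next we control $H^+_j$. Take $n\ge j$ and an interval $J$ of length $\ell_j$, and write $\mu_n(J)=\mu_j(J)\,\Phi$. Here $\Phi$ is the average over $J$ of the product of the factors with indices $j<i\le n$. The pair $(\Phi,H^+_j)$ depends only on the noise in $\tilde J$, so it is independent of $\mu_j(J)$. The argument for Eq. (27) gives
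$$\langle\Phi^2\rangle\lesssim\sum_{k>j}\frac{\ell_{k-1}}{\ell_j}\prod_{j<i\le k}2^{1+(\mathcal I+\delta_i)M_i}\le2^{o(n_j)},$$
because $\mathcal I<1$ and $M_k=o(n_{k-1})$. As $H^+_j$ has bounded second moment, the Cauchy–Schwarz inequality yields
$$\sup_n\Big\langle\int H^+_j\,d\mu_n\Big\rangle\le2^{o(n_j)} .$$
For $n<j$ this bound follows directly from independence.

We can now choose $s_i\uparrow1-\mathcal I$, and positive weights $c_i$ and $c'_j=2^{-o(n_j)}$, so that
$$\mathcal E(\mu_n)=\sum_ic_i\iint\frac{d\mu_n(x)\,d\mu_n(y)}{|x-y|^{s_i}}+\sum_jc'_j\int H^+_j\,d\mu_n$$
has bounded mean. By the Paley–Zygmund and Markov inequalities, there is $\theta>0$ such that, for every $n$,
$$\Pr\big(\theta\le\mu_n(J_0)\le1/\theta,\ \mathcal E(\mu_n)\le1/\theta\big)\ge\theta .$$
With probability at least $\theta$, this event occurs for infinitely many $n$.

In that case a subsequence converges weakly to a measure $\mu\ne0$. By lower semicontinuity, $\mu$ has finite $s_i$-energies and hence no atoms. It follows that $\mathcal E(\mu)<\infty$, and that all the $A_k(x)$ occur for $\mu$-almost every $x$. For $\mu$-almost every $x$ we also have $\sum_jc'_jH^+_j(x)<\infty$, so $H^+_j(x)\le2^{o(n_j)}$.

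Equation (26) and $n_{k+1}/n_k\to1$ now give $\alpha(x)=\alpha$ for $\mu$-almost every $x$, with a true limit in the definition. By Frostman's energy criterion, the level set has dimension at least $1-\mathcal I=\Sigma(\alpha)$.

Success of this construction depends only on the variables attached to $\tilde J_0$. Repeating it on infinitely many disjoint such intervals gives success with probability one. The theorem is proved. ∎

## 6 Final remarks

We have shown that a linear feedback of past squared returns, driven by Gaussian noise, can create a multifractal. The product over scales, which cascade models assume, appears here as a consequence of the dynamics through Eq. (18) and Lemma 5. In the regime of the theorem, uncorrelated returns have strictly concave exponents, so the bifractal description proposed in Ref. [8] does not hold there.

The limit differs from the multifractal random walk of Ref. [2]. A log-normal cascade has $\zeta(p)\propto p(p-1)$ and hence $\zeta(3)=3\zeta(2)$, whereas here
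$$\zeta(3)-3\zeta(2)=12(\ln2)\,\varepsilon^2+O(\varepsilon^3)>0 .$$
Nor is the stationary law a $q$-Gaussian when $b$ is close to one. Lemma 4 gives $\langle z^{2P}\rangle<\infty$ while the kurtosis diverges, but a $q$-Gaussian with finite sixth moment has kurtosis below 6.

Our $\varepsilon_0$ is not explicit, and the tuning (2) is an assumption. The SP500 fit of Ref. [8] corresponds to $\varepsilon=1/11$. Determining how far the multifractal regime extends remains open.
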